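# The Sampling Limit of Compressive Sensing via a Two-Branch Random Filter

Claude

*Autonomous unpublished manuscript*

*Abstract:*

Li, Xiang and Li proposed to subsample both a signal and its convolution with a Gaussian waveform, and stated a recovery guarantee at order $S\log n$ samples for $S$-sparse signals of length $n$. We show that the limit of this scheme is $2S$, whereas a filter alone is known to need order $S\log S$. For any fixed orthonormal basis and support, with $S$ large, $(2+\varepsilon)S$ samples give least squares on the support a noise gain bounded in terms of $\varepsilon$ and the failure probability alone. If also $S\gg\log n$, exhaustive search recovers almost every such signal from noiseless samples without knowing the support. When $S=o(n)$, no decoder succeeds in every basis with $(2-\varepsilon)S$ samples. We also bound the trade-off between direct and filtered samples from both sides. Finally, we construct bases in which a constant lower bound on the normalized least singular value still needs order $S\log S$ samples.

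## I. INTRODUCTION

A signal $x_0\in\mathbb R^n$ is $S$-sparse in an orthonormal basis $\Psi$ if $x_0=\Psi\alpha_0$, with $\alpha_0$ supported on a set $\Gamma$ of size $S$. Compressive sensing acquires it through $m$ linear measurements

$$y=\Phi\alpha_0+e. \tag{1.1}$$

A scheme is universal if it works for each fixed $\Psi$ without being adapted to it. Whatever the decoder, the column submatrix $\Phi_\Gamma$ must be injective. For white noise of variance $\sigma^2$, least squares on $\Gamma$ has mean squared error $\sigma^2\mathcal G$, where

$$\mathcal G=\operatorname{tr}(\Phi_\Gamma^T\Phi_\Gamma)^{-1} \tag{1.2}$$

is the *noise gain*. For independent $N(0,1)$ entries its mean is $S/(m-S-1)$. We ask whether a random filter can also have bounded gain with $O(S)$ samples.

Random filters were studied numerically in [3]. In [2], Romberg proved universal $l_1$ recovery of signals with random signs from order $S\log n+\log^3n$ samples of a random-phase filter. For independent taps, [5, 6] treat the standard basis, and the bound of [4] depends on the coherence of $\Psi$ with the Fourier basis.

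A single randomly subsampled filter cannot reach $O(S)$. It maps $S$-periodic signals to $S$-periodic signals, so the samples must meet every residue class. This is the known $S\log S$ coupon-collector bound for subsampled randomized transforms [7, 8]. In [9], Yang removes the logarithm for the Hadamard transform by randomizing twice in series. That remedy is unavailable here, since two filters in series form one filter.

In [1], Li, Xiang and Li place a second branch in parallel with a Gaussian filter. It samples the signal directly, in order to protect frequencies that the filter suppresses. Their Theorem 2.1 asserts $l_1$ recovery at Romberg's sample count. The first step is a bound on $\|(\Phi_\Gamma^T\Phi_\Gamma)^{-1}\|$, their (3.16).

We show that the direct branch removes the logarithm from injectivity and from the noise gain, and we find the exact constant. We also show that it cannot remove the logarithm from the operator norm bound. We know of no earlier $O(S)$ bound for this scheme. We make no claim about $l_1$ minimization at $O(S)$ samples, and we use no result of [1].

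The proofs borrow three ideas: leverage reweighting from [11], an inequality for stable polynomials from [12], and the barrier method from [14, 15].

## II. MAIN RESULTS

Let $H$ be the $n\times n$ circulant matrix with independent $N(0,1/n)$ taps, and put

$$U=\begin{bmatrix}H\\ I\end{bmatrix}. \tag{2.1}$$

The measurement matrix of [1] is $\sqrt n\,U$. A sample set $\Omega$ consists of filter rows $\Omega_1$ and direct rows $\Omega_2$, and $\Phi$ is the restriction of $\sqrt n\,U\Psi$ to these rows. The basis and support are fixed before $H$ and $\Omega$ are drawn, independently of each other. All logarithms are natural.

**THEOREM 2.1.**

*Let $\Omega$ be a uniformly random set of $m$ of the $2n$ rows, and fix $\varepsilon,\delta>0$.*

*(a) There are $K$ and $S_0$, depending only on $\varepsilon,\delta$, such that if $S\ge S_0$ and $m\ge(2+\varepsilon)S$, then $\Pr(\mathcal G\le K)\ge1-\delta$ for every $\Psi$ and $\Gamma$.*

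*(b) If $S\to\infty$, $S=o(n)$, $m\le(2-\varepsilon)S$ and $\Psi=I$, then with probability tending to one $\Phi_\Gamma$ is not injective for any filter.*

The next theorem allows unequal numbers of samples in the two branches.

**THEOREM 2.2.**

*Let $\Omega_1,\Omega_2$ be independent uniformly random sets of sizes $m_1,m_2\le n$. Fix $0<b\le1$ and $\varepsilon,\delta>0$.*

*(a) The conclusion of Theorem 2.1(a) holds, with $K,S_0$ depending also on $b$, if*

$$m_2\ge bS,\qquad m_1\ge\Big(\log\frac1b+b+\varepsilon\Big)S. \tag{2.2}$$

*(b) Suppose $S\to\infty$, $S=o(n)$, $S$ divides $n$, and*

$$m_2\le bS,\qquad m_1\le\Big(\log\frac1{1-e^{-b}}-\varepsilon\Big)S. \tag{2.3}$$

*If $\Psi_\Gamma$ spans the $S$-periodic signals, then with probability tending to one $\Phi_\Gamma$ is not injective for any filter.*

Thus, with $bS$ direct samples, the worst-case number of filter samples is asymptotically between $S\log(1/b)$ and $S\log(1/b)+bS$. Taking $b=1/2$ shows that an uneven split needs only $(1+\log2+\varepsilon)S$ samples in total.

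The noise gain averages over all directions. The worst direction behaves differently.

**THEOREM 2.3.**

*Let $S$ and $n\ge S\log S$ be powers of two, with $S$ sufficiently large. Let $\Omega$ be as in Theorem 2.1, with $S\le m=\kappa S\log S$ and $\kappa\le1$. There are $\Psi$ and $\Gamma$ for which*

$$\mathrm E\min\{1,\lambda_{\min}(\Phi_\Gamma^T\Phi_\Gamma/m)\}\le7\kappa\log(2/\kappa). \tag{2.4}$$

In particular, the bound $\|(\Phi_\Gamma^T\Phi_\Gamma)^{-1}\|\le2/m$ used in [1] requires order $S\log S$ samples.

For generic coefficients, the support need not be known.

**PROPOSITION 2.4.**

*Let $\Omega$ be as in Theorem 2.1, with $m>2S$. With probability at least $1-n\exp(-(m-2S)^2/(2m))$, the following holds for Lebesgue-almost every $\alpha_0$ supported on $\Gamma$. For all sufficiently small $e$, the $S$-sparse minimizer of $\|y-\Phi\alpha\|$ is unique and equals the least squares estimate on $\Gamma$. In particular, it equals $\alpha_0$ when $e=0$.*

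The constant 2 comes from an uncertainty principle. Almost surely, $Ux$ has more than $n$ nonzero entries for every $x\ne0$, so each new sample shrinks the kernel with probability above $1/2$. Most of Section III is devoted to making this argument stable without losing a logarithm.

## III. PROOFS

### 3.1 PRELIMINARIES

We write $C$ for absolute constants. Put $V=\Psi_\Gamma$, with range $\mathcal V$, and

$$a_r=\sqrt{n/S}\,V^TU^Te_r,\qquad M(\Omega)=\sum_{r\in\Omega}a_ra_r^T,\qquad \mathcal G=S^{-1}\operatorname{tr}M(\Omega)^{-1}.$$

Each filter row $a_r$ has law $N(0,I/S)$, and the average of $\|a_r\|^2$ over the direct rows is 1. A *uniform draw* is an independent uniformly random row, and a *filter draw* is an independent uniformly random filter row. A row set $Z$ has parts $Z_1,Z_2$ in the two branches and coordinate projector $P_Z$.

Let $f_\omega$, $\omega\in\mathbb Z_n$, be the unit Fourier vectors, so that $Hf_\omega=g_\omega f_\omega$. The $g_\omega$ are standard Gaussians, complex unless $2\omega=0$, and independent apart from $g_{-\omega}=\bar g_\omega$. For a frequency set $A=-A$, let $L_A$ be the space of real signals with spectrum in $A$, and let $x_A$ be the projection of $x$ onto it.

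For $G\succeq0$, let $N(G,\gamma)$ count the eigenvalues that are at most $\gamma$. We bound it by the min-max principle, using the facts that codimensions are subadditive under intersection and do not grow under preimages. For any matrix $X$,

$$\|Xv\|\le c\|v\|\ \text{ on a subspace of codimension at most }\|X\|_F^2/c^2. \tag{3.1}$$

Since $x-\log x\ge0$, for $\gamma<1$ we also have

$$N(G,\gamma)\log(1/\gamma)\le\operatorname{tr}G-\log\det G. \tag{3.2}$$

Call a real $n\times S$ matrix $W$ *$\eta$-light* if $\|W\|\le1$ and $\ell_\omega:=\|W^Tf_\omega\|^2\le\eta$ for all $\omega$. Then $\sum_\omega\ell_\omega\le S$.

**LEMMA 3.1.**

*Fix an $\eta$-light $W$, a real matrix $Y$ with $n$ rows, and a set $Z_1$ of filter rows.*

*(i) $\mathrm E\|Y^THW\|_F^2\le\eta\|Y\|_F^2$.*

*(ii) The matrix $F=HWW^TH^T$ has $\|\mathrm EF\|\le\eta$, and each entry has variance at most $2S/n^2$.*

*(iii) $\mathrm E\big\|W^TH^TP_{Z_1}HW-\frac{|Z_1|}nW^TW\big\|_F^2\le2\eta S$.*

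*(iv) The expected number of eigenvalues of $W^TW-W^TH^THW$ above $c>0$ is at most $Se^{-c^2/(12\eta)}$.*

*Proof:* The $g_\omega$ are orthonormal in $L^2$. Hence the mean in (i) is $\sum\ell_\omega\|Y^Tf_\omega\|^2$, and $\mathrm EF=\sum\ell_\omega f_\omega f_\omega^*$.

Rows $t,t'$ of $HW$ have cross-covariance $C_{tt'}=n^{-1}W^T\mathsf T^{t-t'}W$, where $\mathsf T$ is a cyclic shift. By the Gaussian fourth moment formula,

$$\operatorname{Var}F_{tt'}=\operatorname{tr}(C_{tt}C_{t't'})+\operatorname{tr}(C_{tt'}^2)\le2S/n^2.$$

By the same formula, the mean in (iii) is $\sum_{t,t'\in Z_1}[(\operatorname{tr}C_{tt'})^2+\operatorname{tr}(C_{tt'}^2)]$. Bound the second term by $\|C_{tt'}\|_F^2$ and sum over all $t,t'$. Parseval's identity gives $2\sum\ell_\omega^2\le2\eta S$.

For (iv), group the frequencies in pairs $\pm\omega$ to write $W^TH^THW=\sum\xi_iA_i$. The $\xi_i\ge0$ are independent, with mean 1 and second moment at most 3. Also $0\preceq A_i\preceq2\eta I$ and $\sum A_i=W^TW$. For $s\ge0$ we have $\mathrm Ee^{s(1-\xi_i)}\le e^{3s^2/2}$.

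For independent symmetric matrices, $\mathrm E\operatorname{tr}e^{\sum X_i}\le\operatorname{tr}\exp(\sum\log\mathrm Ee^{X_i})$ [18, Lemma 3.4]. So the expected count is at most $Se^{-\theta c+3\theta^2\eta}$ for every $\theta>0$. Take $\theta=c/(6\eta)$. ∎

### 3.2 LOWER BOUNDS

For $P$ dividing $n$, let $v_j$, $j\in\mathbb Z_P$, be the normalized indicator of the class $j$ modulo $P$. In each example, $\Psi_\Gamma$ spans $S$ of these orthonormal combs. Both $x$ and $Hx$ are $P$-periodic for $x\in\mathcal V$. Therefore, for every filter,

$$\operatorname{rank}\Phi_\Gamma\le\#\{\text{classes met by }\Omega_1\}+\#\{\text{chosen classes met by }\Omega_2\}. \tag{3.3}$$

*Proof of Theorem 2.1(b):* Take $P=n$. The right side of (3.3) is hypergeometric, with mean $m(n+S)/(2n)\le(1-\varepsilon/2+o(1))S$ and variance at most $m$. Apply Chebyshev's inequality. ∎

*Proof of Theorem 2.2(b):* Take $P=S$. The set $\Omega_i$ misses a given class with probability

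$$\prod_{l=0}^{m_i-1}\Big(1-\frac{n/S}{n-l}\Big)=e^{-m_i/S}+o(1),$$

and these events are pairwise negatively correlated. So with probability tending to one, the right side of (3.3) is $(2-e^{-m_1/S}-e^{-m_2/S}+o(1))S$. By (2.3), this is less than $S$. ∎

*Proof of Theorem 2.3:* Let $d$ be the largest power of two not exceeding $\log S/(2\log(2/\kappa))$. Since $1/\log S\le\kappa\le1$, we have $1\le d\le\log S$. Take $P=dS$ and choose the combs $v_j$ with $d\mid j$.

For $0<k<S/2$, let $x_k\in\mathcal V$ be the unit vector proportional to $\cos(2\pi kt/P)1_{d\mid t}$. Its energy is spread equally over the $2d$ frequencies $\pm(k+lS)n/P$, $0\le l<d$. These sets are disjoint for different $k$. So the numbers $\|Hx_k\|^2$ are independent averages of $d$ standard exponential variables.

Each average is at most $\kappa$ with probability at least $(\kappa/2)^d\ge S^{-1/2}$. Outside an event of probability $\exp(-(S/2-1)/\sqrt S)\le\kappa$, some $x=x_k$ therefore has $\|Hx\|^2\le\kappa$.

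Obtain $x'$ from $x$ by setting to zero every class met by $\Omega_2$. All direct samples of $x'$ vanish. A class is met with probability $p\le m/(2P)\le2\kappa\log(2/\kappa)$. Let $q_1,q_2$ be the probabilities that one, respectively two, given classes are missed. Then $q_1-q_2\le p$, and

$$\mathrm E_\Omega\|x-x'\|^2=p,\qquad \mathrm E_\Omega\|Hx'\|^2=q_2\|Hx\|^2+(q_1-q_2)\|Hv_0\|^2\le\kappa+p\|Hv_0\|^2.$$

Since $\|x'\|^2+\|x-x'\|^2=1$, the minimum in (2.4) is at most

$$\frac nm\|P_{\Omega_1}Hx'\|^2+\|x-x'\|^2.$$

Given $H$ and $\Omega_2$, the first term has mean at most $\|Hx'\|^2$. As $\mathrm E\|Hv_0\|^2=1$, the expectation in (2.4) is at most $2\kappa+2p\le7\kappa\log(2/\kappa)$. ∎

### 3.3 UNCERTAINTY BOUNDS

We first show that slightly more than half of the rows control almost all directions of $\mathcal V$.

We use the following consequence of [12, Theorem 1.1, (4)] and the weighted AM–GM inequality. Suppose that independent random subsets $X_1,X_2$ of a finite set $A$ have real stable generating polynomials and the same marginals $\alpha_\omega$. Then

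$$\Pr(X_1=X_2)\ge\prod_{\omega\in A}\alpha_\omega^{\alpha_\omega}(1-\alpha_\omega)^{1-\alpha_\omega}\ge2^{-|A|}. \tag{3.4}$$

Determinantal processes with Hermitian kernels $0\preceq E\preceq I$ have such generating polynomials [13].

**LEMMA 3.2.**

*Fix $A=-A$ and a row set $Z$ with $|Z|\ge n$. Let $G$ be the form $\|P_ZUx\|^2$ on $L_A$. Then $\mathrm EN(G,\gamma)\le C|A|/\log(1/\gamma)$ for $0<\gamma<1$.*

*Proof:* Assume $|Z|=n$ and put $\alpha=|Z_1|/n$. In the Fourier basis, $G=D^*E_1D+E_2$, where $D=\operatorname{diag}(g_\omega)$ and $E_i$ is the compression of $P_{Z_i}$. Both $E_1$ and $I-E_2$ have constant diagonal $\alpha$.

Apply (3.4) to the determinantal processes with these two kernels. Some $B\subset A$, with complement $B'$ in $A$, satisfies

$$\det E_1[B,B]\,\det E_2[B',B']=\Pr(X_1\supset B)\Pr(X_2\subset B)\ge4^{-|A|}.$$

Put $Y_1=E_1[B,B]^{-1/2}E_1[B,A]$ and $Y_2=E_2[B',B']^{-1/2}E_2[B',A]$. Schur complements give $Y_i^*Y_i\preceq E_i$. Hence

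$$\det G\ge|p(g)|^2,\qquad p(g)=\det\begin{bmatrix}Y_1D\\ Y_2\end{bmatrix}.$$

The polynomial $p$ is multi-affine. By Laplace expansion, its coefficient of $\prod_{\omega\in B}g_\omega$ has modulus at least $2^{-|A|}$.

A polynomial $q$ of degree at most two in Gaussian variables satisfies $\mathrm E\log|q|\ge\log\|q\|_{L^2}-C$ [19]. In particular,

$$\mathrm E\log|c_0+c_1g+c_2\bar g+c_3g\bar g|\ge\log\max_i|c_i|-C,$$

and likewise for $c_0+c_1g$ with real $g$. Integrate one pair $\pm\omega$ at a time, each time keeping the coefficient prescribed by $B$. This gives $\mathrm E\log|p|\ge-C|A|$. Since $\mathrm E\operatorname{tr}G=|A|$, the claim follows from (3.2). ∎

**LEMMA 3.3.**

*For $\varepsilon,\beta\in(0,1]$ there is $\gamma=\gamma(\varepsilon,\beta)>0$ such that, for each fixed $Z$ with $|Z|\ge(1+\varepsilon)n$, the matrix $G_Z=V^TU^TP_ZUV$ has $\mathrm EN(G_Z,\gamma)\le\beta S$.*

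*Proof:* We use a regularized form of the reweighting in [11]. For weights $w_\omega=w_{-\omega}\in(0,1]$, let $Q=\sum w_\omega f_\omega f_\omega^*$. Choose the weights to maximize

$$\eta\sum_\omega\log w_\omega-\log\det(V^TQV+\gamma I).$$

The maximum is attained because $\gamma>0$. Put $B=(V^TQV+\gamma I)^{1/2}$ and $W=Q^{1/2}VB^{-1}$. The first-order conditions say that $\|W^Tf_\omega\|^2\le\eta$, with equality on $A=\{\omega:w_\omega<1\}$. Thus $W$ is $\eta$-light and $|A|\le S/\eta$.

Realize $H$ as $H'Q^{1/2}+H''(I-Q)^{1/2}$, with independent copies $H',H''$. Let the columns of $Y$ be an orthonormal basis of the range of $P_{Z_1}H''(I-Q)^{1/2}V$. For $x=V\xi$ and $u=B\xi$, projection away from this range gives

$$\|P_{Z_1}Hx\|^2\ge\|P_{Z_1}H'Wu\|^2-\|Y^TH'Wu\|^2.$$

We have $|Z_1|\ge\varepsilon n$. By Lemma 3.1(i), (iii) and (3.1), the right side is at least $\varepsilon\|Wu\|^2-\frac\varepsilon2\|u\|^2$ on a subspace of expected codimension at most $36\eta S/\varepsilon^2$. Since $\|u\|^2=\|Wu\|^2+\gamma\|x\|^2$ and $\|Wu\|\ge\|x_{A^c}\|$, on that subspace

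$$\|x_{A^c}\|^2\le(2/\varepsilon)\|P_ZUx\|^2+\gamma\|x\|^2. \tag{3.5}$$

We impose two further conditions. First, $\|Ux_{A^c}\|\le L\|x_{A^c}\|$ costs expected codimension at most $2S/L^2$, by (3.1) applied to $U$ on $\{x_{A^c}:x\in\mathcal V\}$. Second, $\|P_ZUx_A\|^2\ge\gamma_0\|x_A\|^2$ costs at most $CS/(\eta\log(1/\gamma_0))$, by Lemma 3.2. Choose $\eta$, $L$ and then $\gamma_0$, independently of $\gamma$, so that the three costs total at most $\beta S$.

Suppose a unit $x$ in the intersection has $\|P_ZUx\|^2\le\gamma$. Then (3.5) gives $\|x_{A^c}\|\le\theta:=\sqrt{3\gamma/\varepsilon}$, so $\sqrt\gamma\ge\sqrt{\gamma_0}(1-\theta)-L\theta$. This is false for small $\gamma$. ∎

The set to which we apply this will depend on $H$. A small perturbation restores enough independence. Let $H'$ be an independent copy of $H$, let $s$ be independent and uniform on $[0,s_0]$, and put

$$H^s=(H+sH')/\sqrt{1+s^2}.$$

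This filter has the law of $H$. A superscript $s$ marks quantities computed with it.

**LEMMA 3.4.**

*For $\varepsilon,\beta\in(0,1]$ there is an integer $R$, and for every $s_0\in(0,1]$ there is then $\gamma_*>0$, with the following property. Let $Z$ be a random row set, with $(H,Z)$ independent of $(H',s)$. Make $RS$ fresh uniform draws, and let $X$ have rows $(a_r^s)^T$ for those draws that lie in $Z$. Then*

$$\mathrm E\big[1_{|Z|\ge(1+\varepsilon)n}\,N(X^TX,\gamma_*)\big]\le\beta S.$$

*Proof:* Condition on $(H,Z)$ with $|Z|\ge(1+\varepsilon)n$. Delete from $Z$ the direct rows with $\|a_r\|^2>2/\varepsilon$. There are at most $\varepsilon n/2$ of them, and deletion can only increase $N$.

Define $X'$ and $G'_Z$ using the filter $H'$. Given $H'$, the mean of $X'^TX'$ is $\frac R2G'_Z$. Since $\mathrm E\|a_r\|^4\le3$ for filter rows,

$$\mathrm E\|X'^TX'-\tfrac R2G'_Z\|_F^2\le4RS/\varepsilon^2.$$

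Take $\gamma=\gamma(\varepsilon/2,\beta/4)$ from Lemma 3.3, and apply (3.1) with $c=R\gamma/4$. For large $R=R(\varepsilon,\beta)$, we obtain $\mathrm EN(X'^TX',1)\le\beta S/2$.

Define $X_0$ using $H$, but with its direct rows set to zero. Row by row, $\|X\xi\|^2\ge\frac12\|(X_0+sX')\xi\|^2$. Compress $X_0+sX'$ to the left and right singular vectors of $X'$ with singular values above 1, and call the resulting square matrix $Y(s)$. Then

$$N(X^TX,\gamma_*)\le N(X'^TX',1)+N(Y^TY,2\gamma_*).$$

The polynomial $\det Y(s)$ has degree at most $S$ and leading coefficient of modulus at least 1. For every complex $z$, $\mathrm E_s\log|s-z|\ge\log(s_0/(2e))$. Hence $\mathrm E_s\log\det Y^TY\ge-2S\log(2e/s_0)$.

Now average over $(H,Z)$ as well. The trace of $Y^TY$ contributes at most $4RS$. By (3.2), the last term of the display contributes at most $\beta S/2$ once $\gamma_*$ is small. ∎

The next lemma concerns the removal of few rows, and it holds for all row sets at once. Its use depends on the exponent being larger than 1. Put

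$$\Sigma=V^TU^TUV\succeq I,\qquad O=UV\Sigma^{-1/2},\qquad c_0=10^{-4}.$$

**LEMMA 3.5.**

*There is $\Lambda=\Lambda(H)\ge1$, with $\mathrm E\Lambda\le C$, such that every row set $T$ satisfies*

$$N(O^TP_{T^c}O,c_0)\le\Lambda\,(|T|/n)^{9/8}S.$$

*Proof:* For each dyadic $\nu\le1$, let $k_\nu$ be the maximum of the left side over $|T|\le\nu n$. It suffices to prove $\mathrm Ek_\nu\le C\nu^{5/4}S$, since we can then take $\Lambda=1+4\sum_\nu k_\nu/(\nu^{9/8}S)$.

Put $c=1/100$ and $\eta=\nu^{1/4}$. We may assume $\eta\le c^2/2$, since $k_\nu\le S$. Let $A=\{\omega:\|V^Tf_\omega\|^2>\eta\}$. Then $|A|\le S/\eta$, and deleting the frequencies in $A$ from $V$ leaves an $\eta$-light matrix $W$.

Suppose the entries of a random matrix $Y$ of order at most $2n$ have $L^8$ norms at most $\sigma/n$. By Hölder's inequality,

$$\mathrm E\max_{|T|\le\nu n}\|P_TYP_T\|_F^2\le(\nu n)^{3/2}\Big(\sum_{r,r'}\mathrm E|Y_{rr'}|^8\Big)^{1/4}\le2\nu^{3/2}\sigma^2. \tag{3.6}$$

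The orthogonal projector onto $UL_A$ is

$$\Pi=\sum_{\omega\in A}\frac1{1+|g_\omega|^2}\begin{bmatrix}|g_\omega|^2&g_\omega\\ \bar g_\omega&1\end{bmatrix}\otimes f_\omega f_\omega^*.$$

The off-diagonal blocks have mean zero. By the Cauchy–Schwarz and Jensen inequalities, $\mathrm E[|g_\omega|^2/(1+|g_\omega|^2)]\in[\frac14,\frac12]$. So $\|\mathrm E\Pi\|\le3/4$.

Each entry of $\Pi-\mathrm E\Pi$ is a sum of at most $|A|$ independent centered terms bounded by $4/n$. Its $L^8$ norm is therefore at most $C\sqrt{|A|}/n$. By Lemma 3.1(ii) and Gaussian hypercontractivity, the entries of $F-\mathrm EF$ have $L^8$ norms at most $C\sqrt S/n$.

Use (3.6) and (3.1) to count the eigenvalues of $P_T\Pi P_T$ above $0.81$, and those of $P_{T_1}FP_{T_1}$ above $c^2$. Add Lemma 3.1(iv). For each $T$ we obtain a subspace of $\mathcal V$ on which

$$\|P_TUx_A\|\le0.9\|Ux_A\|,\qquad\|P_{T_1}Hx_{A^c}\|\le c\|x\|,\qquad\|x_{A^c}\|^2\le\|Hx_{A^c}\|^2+c\|x\|^2.$$

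The largest codimension over $T$ has mean at most

$$C\nu^{3/2}(S/\eta+S)+Se^{-c^2/(12\eta)}\le C\nu^{5/4}S.$$

Suppose $x$ lies in this subspace, $\|Ux\|=1$ and $\|P_{T^c}Ux\|\le c$. For $z=Hx_{A^c}$,

$$\|z\|^2=\langle Hx,z\rangle=\langle P_{T_1^c}Hx,z\rangle+\langle Hx,P_{T_1}z\rangle\le2c.$$

Hence $\|Ux_{A^c}\|^2\le5c$, and $\|P_{T^c}Ux\|\ge0.4\sqrt{1-5c}-\sqrt{5c}>c$. This contradiction proves the lemma. ∎

### 3.4 STABLE RECOVERY

We add samples in three stages. Fix $0<b\le1$, and let $M_0=\sum a_ra_r^T$ over $m_0=\lceil S\log(1/b)\rceil$ filter draws.

**LEMMA 3.6.**

*For $\varepsilon,\delta>0$ there are $\tau\in(0,1)$ and $S_0$, depending only on $b,\varepsilon,\delta$, such that $\Pr(N(M_0,\tau)>(b+\varepsilon)S)\le\delta$ for $S\ge S_0$.*

*Proof:* Put $\Sigma_1=V^TH^THV$ and $\tilde a_t=\Sigma_1^{-1/2}a_t$. The average of $\tilde a_t\tilde a_t^T$ over filter rows is $I/S$.

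Condition on the moduli $|g_\omega|$ and write $\zeta_\omega=g_\omega/|g_\omega|$. Then

$$S\|\tilde a_t\|^2=\sum_{\omega,\omega'}\zeta_\omega\bar\zeta_{\omega'}e^{2\pi i(\omega-\omega')t/n}P'_{\omega\omega'},$$

where $P'$ is the projector onto $(H^TH)^{1/2}\mathcal V$ in the Fourier basis. The diagonal terms sum to $S$. The other monomials in $\zeta$ are nontrivial characters, each occurring at most twice. So $\mathrm E(\|\tilde a_t\|^2-1)^2\le2/S$. Hence $\chi=\frac1n\sum_t(\|\tilde a_t\|^2-1)_+$ has mean at most $\sqrt{2/S}$.

Process the draws in order. Accept a draw if its squared distance $w$ from the span of the accepted vectors is at least $\tau_0=\min(1,\varepsilon/4)$. Let $k_j$ be the codimension of this span after $j$ draws. The next $w$ has conditional mean $k_j/S$, and

$$w\le\tau_0+1_{\text{accepted}}+(\|\tilde a_t\|^2-1)_+.$$

Thus $k_{j+1}\le(1-1/S)k_j+\tau_0+\chi+D_{j+1}$, with martingale differences $|D_j|\le1$. Iteration and Chebyshev's inequality give $k_{m_0}\le(b+\varepsilon/2)S$ with probability tending to one.

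The Gram matrix $G$ of the accepted vectors has determinant at least $\tau_0^S$ and expected trace at most $m_0$. Also $\mathrm E\operatorname{tr}\Sigma_1=S$, and concavity of the logarithm gives

$$\mathrm E\log\det\Sigma_1\ge\sum_\omega\|V^Tf_\omega\|^2\,\mathrm E\log|g_\omega|^2\ge-CS.$$

Finally, $N(M_0,\tau)\le k_{m_0}+N(G,\sqrt\tau)+N(\Sigma_1,\sqrt\tau)$. For small $\tau$, (3.2) and Markov's inequality bound the last two terms. ∎

The second stage leaves only a small fraction of small eigenvalues. It determines the constant 2.

**LEMMA 3.7.**

*Fix $\varepsilon>0$. Obtain $M_j$ from $M_0$ by adding $j$ uniform draws, and put $k=\lceil(2b+\varepsilon)S\rceil$. For every $d\in(0,1)$ there are $\mu\in(0,1)$ and $S_0$, depending only on $b,\varepsilon,d$, such that*

$$\Pr(N(M_k,\mu)\ge dS)<d\qquad\text{for }S\ge S_0.$$

*Proof:* Otherwise there is a sequence of triples $(n,S,V)$, with $S\to\infty$ and $\mu_S\to0$, along which $\Pr(N(M_k,\mu_S)\ge dS)\ge d$. All parameters below are fixed before $S$ is taken large.

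Let $J$ be independent and uniform on $\{0,\dots,k-1\}$. Define

$$\rho_\lambda=\lambda(M_J+\lambda I)^{-1},\qquad u_r(\lambda)=a_r^T\rho_\lambda a_r,\qquad Z(\gamma,\lambda)=\{r:u_r(\lambda)\le\gamma\}.$$

These are the rows that barely see the approximate kernel of $M_J$. The set grows as $\gamma$ increases or $\lambda$ decreases.

*Step 1: the set is often large.* Put $c=\varepsilon/(4(2b+\varepsilon))$. We claim that for every $\gamma>0$ and all sufficiently small $\lambda$,

$$\Pr\big(N(M_J,\mu_S)\ge dS,\ |Z(\gamma,\lambda)|\ge(1+c)n\big)\ge cd/2. \tag{3.7}$$

Write $Z^{(j)}$ for the set when $J=j$. If draw $j+1$ falls outside $Z^{(j)}$, it increases $\log\det(M_j+\lambda I)$ by at least $\log(\gamma/\lambda)$. For $\lambda,\tau\le1$, the total increase is at most

$$\operatorname{tr}M_k+N(M_0,\tau)\log(1/\lambda)+S\log(1/\tau).$$

Use $\mathrm E\operatorname{tr}M_k=m_0+k$ and Lemma 3.6, and take $\lambda$ small. With probability at least $1-d/4$, there are at most $(b+\varepsilon/8)S$ such draws.

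Their number differs from $\sum_jp_j$, where $p_j=1-|Z^{(j)}|/(2n)$, by a martingale of variance at most $k$. So with probability at least $1-d/2$, the average of the $p_j$ is at most $(b+\varepsilon/4)/(2b+\varepsilon)=\frac12-c$. In that case at least a fraction $c$ of the indices have $p_j\le(1-c)/2$. Since $M_J\preceq M_k$, this proves (3.7).

*Step 2: the set is insensitive to its threshold.* Pass to a subsequence along which $\mathrm E|Z(\gamma,\lambda)|/(2n)$ has a limit $z(\gamma,\lambda)$ for all rational parameters. From now on the parameters are rational.

By monotonicity, $\lim_{\gamma\to0}\lim_{\lambda\to0}z(\gamma,\lambda)$ exists. Hence for each $\theta>0$ there is $\gamma>0$ such that, for every $\gamma_1\in(0,\gamma)$,

$$z(3\gamma,\lambda_1)-z(\gamma_1,\lambda_1)\le2\theta\quad\text{for all sufficiently small }\lambda_1. \tag{3.8}$$

*Step 3: the set is insensitive to the filter.* Keep the same draws and $J$, and replace $H$ by $H^s$. For every row, $\mathrm E\|a_r-a_r^s\|^2\le s_0^2$. With $\|\cdot\|_*$ denoting the trace norm, the resolvent identity gives

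$$\mathrm E\|\rho_\lambda-\rho^s_\lambda\|_F^2\le\mathrm E\|\rho_\lambda-\rho^s_\lambda\|_*\le\lambda^{-1}\mathrm E\|M_J-M_J^s\|_*\le2s_0(m_0+k)/\lambda.$$

The average over $r$ of $|a_r^T(\rho_\lambda-\rho_\lambda^s)a_r|$ is at most $\|\Sigma\|_F\|\rho_\lambda-\rho_\lambda^s\|_F/(2S)$. By Lemma 3.1(iii) with $\eta=1$, we have $\mathrm E\|\Sigma\|_F^2\le CS$. Replacing $a_r$ by $a_r^s$ costs at most $2s_0$ in mean. So for small $s_0$, independent of $S$, a uniform row $r$ satisfies

$$\Pr(|u_r(\lambda)-u_r^s(\lambda)|>\gamma)\le\theta. \tag{3.9}$$

*Step 4: contradiction.* Choose the parameters in the following order.

1. Put $\beta=cd^2/16$, and take $R$ from Lemma 3.4 for $(c/2,\beta)$.
2. Put $\theta=\min\{\beta/(4R),\,c^2d/16\}$.
3. Take $\gamma$ from (3.8), $\lambda$ from (3.7), $s_0$ from (3.9), and $\gamma_*$ from Lemma 3.4.
4. Take $\gamma_1<\min\{\gamma,\,\beta\gamma_*/(2R)\}$, and then $\lambda_1\le\lambda$ from (3.8).

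Let $Z=Z(2\gamma,\lambda)$, computed with $H$, and let $X$ be as in Lemma 3.4. Let $\Pi$ be the spectral projector of $M_J^s$ for $[0,\lambda_1]$.

By (3.9), $|Z^s(\gamma,\lambda)\setminus Z|$ exceeds $cn/2$ with probability at most $4\theta/c\le cd/4$. Now apply (3.7) to $H^s$. With probability at least $cd/4$,

$$\operatorname{rank}\Pi\ge dS\quad\text{and}\quad|Z|\ge(1+c/2)n. \tag{3.10}$$

Call a row of $X$ *exceptional* if its index is outside $Z^s(\gamma_1,\lambda_1)$. Such an index either satisfies the event in (3.9) or belongs to $Z^s(3\gamma,\lambda_1)\setminus Z^s(\gamma_1,\lambda_1)$. By (3.8), the number $q$ of exceptional rows has mean at most $4\theta RS\le\beta S$.

Since $\Pi\preceq2\rho^s_{\lambda_1}$, every other row has $\|\Pi a_r^s\|^2\le2\gamma_1$. By (3.1),

$$N(X^TX,\gamma_*)\ge\operatorname{rank}\Pi-q-2\gamma_1RS/\gamma_*\ge\operatorname{rank}\Pi-q-\beta S.$$

Take expectations on the event (3.10). Lemma 3.4 gives $\beta S\ge4\beta S-\beta S-\beta S$, a contradiction. ∎

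The third stage removes the remaining small eigenvalues. Put $o_r=\Sigma^{-1/2}a_r=\sqrt{n/S}\,O^Te_r$.

**LEMMA 3.8.**

*For $\varepsilon,\delta\in(0,1]$ and $\Lambda_0\ge1$ there is $e_0\in(0,1)$ with the following property. Fix $H$ with $\Lambda(H)\le\Lambda_0$, and fix $M\succeq0$ with $N(M,\mu)\le e_0S$ for some $\mu\in(0,1]$. After $k=\lceil\varepsilon S\rceil$ uniform draws, with probability at least $1-\delta$,*

$$\operatorname{tr}\Big(M+\sum o_ro_r^T\Big)^{-1}\le S/(e_0\mu).$$

*Proof:* Start from $G_0=M/(e_0\mu)$, and obtain $G_j$ by adding the first $j$ terms $o_ro_r^T$. The matrix in the statement dominates $e_0\mu G_k$, so it suffices to prove $\operatorname{tr}G_k^{-1}\le S$. Put

$$t_j=1-j/k,\qquad\lambda_j=\frac{c_0\varepsilon}{68}\,t_j^{17},\qquad\phi_j=\operatorname{tr}(G_j+\lambda_jI)^{-1}.$$

Then $\phi_0\le2e_0S/\lambda_0$ and $\lambda_k=0$. Stop the process if $\phi_j>e_1S$, where $e_1\le1$ is chosen below.

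Consider a step $j<k$ before stopping. We have $\lambda_j-\lambda_{j+1}\le\Delta:=c_0t_j^{16}/(4S)$ and $G_j+\lambda_jI\succeq I/S$. Hence $B=(G_j+\lambda_{j+1}I)^{-1}$ exists and is at most $2(G_j+\lambda_jI)^{-1}$. Therefore

$$\|B\|\le2/\lambda_j,\qquad\operatorname{tr}B\le2e_1S,\qquad\operatorname{tr}B\le\phi_j+\Delta\operatorname{tr}B^2.$$

Let $T=\{r:o_r^TBo_r>t_j^{-16}\}$. Since $\sum_ro_ro_r^T=(n/S)I$, we have $|T|/n\le2e_1t_j^{16}$. By Lemma 3.5, $O^TP_{T^c}O\succeq c_0(I-\Pi)$ for a projector $\Pi$ of rank at most $\Lambda_0(2e_1)^{9/8}t_j^{18}S$.

By the Sherman–Morrison formula, the next draw reduces $\operatorname{tr}B$ in conditional mean by

$$\frac1{2n}\sum_r\frac{o_r^TB^2o_r}{1+o_r^TBo_r}\ge\frac{t_j^{16}}{4S}\operatorname{tr}(B^2O^TP_{T^c}O)\ge\Delta\big(\operatorname{tr}B^2-\|B\|^2\operatorname{rank}\Pi\big).$$

So the conditional mean of $\phi_{j+1}-\phi_j$ is at most

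$$\Delta\|B\|^2\operatorname{rank}\Pi\le\Lambda_0\lambda_0^{-2}e_1^{9/8}.$$

The powers of $t_j$ cancel, since $16-34+18=0$.

Markov's inequality for the stopped process bounds the probability of stopping by

$$\frac{2e_0}{\lambda_0e_1}+\Lambda_0\lambda_0^{-2}e_1^{1/8}.$$

Choose $e_1$, and then $e_0$, to make this at most $\delta$. ∎

*Proof of Theorem 2.2(a):* After decreasing $b$ and $\varepsilon$ suitably, we may assume $\varepsilon\le1$ and $m_2\ge(b+\varepsilon)S$, with the bound on $m_1$ in (2.2) still valid.

First sample with replacement. Make $m_0$ filter draws and $\lceil(2b+\varepsilon/2)S\rceil$ uniform draws, and let $M=\sum a_ra_r^T$ over all of them. For $L\ge1$,

$$N(\Sigma^{-1/2}M\Sigma^{-1/2},\mu/L)\le N(M,\mu)+\operatorname{tr}\Sigma/L,\qquad\mathrm E\operatorname{tr}\Sigma=2S.$$

Choose $\Lambda_0$ with $\Pr(\Lambda>\Lambda_0)\le\delta$, and take $e_0$ from Lemma 3.8 for $(\varepsilon/2,\delta,\Lambda_0)$. By Lemma 3.7, constants $\mu,L$ can be chosen so that the count above is at most $e_0S$ with probability $1-\delta$.

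Add $\lceil\varepsilon S/2\rceil$ uniform draws and apply Lemma 3.8. Since $\Sigma\succeq I$, the sum of $a_ra_r^T$ over all draws has inverse trace at most $K'S$ with probability $1-3\delta$, where $K'=L/(e_0\mu)$.

For large $S$, this schedule uses at most $m_i$ draws from branch $i$ with probability $1-\delta$. Thus the sum $\widehat M$ over exactly $m_i$ independent draws from each branch has $\operatorname{tr}\widehat M^{-1}\le K'S$ with probability $1-4\delta$.

To remove repetitions, let $\Omega_i$ be the first $m_i$ distinct values in an infinite sequence of draws. By symmetry, $\mathrm E[\widehat M\mid H,\Omega]=M(\Omega)$. With probability at least $1-8\delta$, the event $\operatorname{tr}\widehat M^{-1}\le K'S$ has conditional probability at least $1/2$. In that case $M(\Omega)$ dominates half the conditional mean of $\widehat M$ on this event. Convexity of the inverse trace gives $\mathcal G\le2K'$. Finally, replace $\delta$ by $\delta/8$. ∎

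*Proof of Theorem 2.1(a):* With probability tending to one, both $|\Omega_i|$ are at least $(1+\varepsilon/4)S$. Condition on these sizes and apply Theorem 2.2(a) with $b=1$. ∎

### 3.5 SPARSE RECOVERY

*Proof of Proposition 2.4:* Every minor of $H$ is a nonzero polynomial in the taps. To see this, choose a tap $h$ that occurs $k\ge1$ times in the submatrix. It occurs at most once in each row and column. So the coefficient of $h^k$ is, up to sign, the complementary minor, and induction applies. Determinants of this kind appear in [16].

Almost surely, then, all minors are nonzero. If $x$ has $k\ge1$ nonzero entries, $Hx$ has at most $k-1$ zeros. As in [17], it follows that $Ux$ has at least $n+1$ nonzero entries.

Fix $j\notin\Gamma$. While the sampled rows have a kernel on the range of $\Psi_{\Gamma\cup\{j\}}$, a uniform draw reduces its dimension with probability above $1/2$. We can couple $\Omega$ to contain $m$ uniform draws. Hence $\Phi_{\Gamma\cup\{j\}}$ fails to be injective with probability at most

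$$\Pr(\operatorname{Bin}(m,\tfrac12)\le S)\le\exp(-(m-2S)^2/(2m)).$$

Take a union bound over $j$. When all these matrices are injective, no other set of $S$ columns spans the range of $\Phi_\Gamma$. For almost every $\alpha_0$, the vector $\Phi\alpha_0$ is therefore at positive distance from every other such span. Noise smaller than half the least distance leaves $\Gamma$ as the unique optimal support. ∎

## IV. CONCLUSIONS

For $S\to\infty$ and $S=o(n)$, the two-branch Gaussian filter with uniform sampling has worst-case threshold $2S$, both for injectivity on a fixed support and for bounded noise gain. The direct branch thus removes the logarithm that every randomly subsampled single filter requires. It does not remove the logarithm from the operator norm bound in [1].

Two quantitative questions remain. The proof of Lemma 3.7 is by contradiction, so it gives no explicit value of $K$. For $0<b<1$, the exact trade-off curve between (2.2) and (2.3) is not determined here.
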